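# Two Noisy Bits: A Short Proof that Differential Privacy Needs Independent Records

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper we give a short proof of the central theorem on the Pufferfish privacy framework, due to Kifer and Machanavajjhala. The theorem says that $\epsilon$-differential privacy is exactly $\epsilon$-Pufferfish privacy against attackers who regard records as independent, and that the guarantee fails against other attackers.

The harder half follows from two applications of randomized response. One noisy bit reports whether an individual is present, and it uses up the whole allowance of $e^\epsilon$ on the attacker's odds ratio. A second noisy bit, about everybody else, must therefore reveal nothing about that individual. We also show that the printed statement has an exception when individuals are present with probability one, and we determine this exception exactly.

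**Categories and Subject Descriptors:** H.2.8 [Database Applications]: Statistical Databases

**General Terms:** Theory

**Keywords:** differential privacy, Pufferfish, randomized response

## 1. INTRODUCTION

Differential privacy [3] compares the behavior of an algorithm on two fixed datasets. A data curator often wants to know something else: how far can a release move an attacker's beliefs about one person? The answer depends on what the attacker believes about the relationships between records [7].

Kifer and Machanavajjhala [8] made this precise in a two-part result. Their Theorem 6.1 identifies differential privacy with the Pufferfish definition whose attackers have product priors. Their Theorem 6.2 states that no other prior can be admitted with the same $\epsilon$. The first part is an averaging argument. The proof of the second uses a four-step structural lemma, a mechanism defined by four cases, and separate calculations of its privacy and its leakage.

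We show that one product of two coin flips can replace these ingredients. Our contributions are the following.

- A self-contained proof of both parts, for every $\epsilon>0$, every finite population, and discrete or continuous tuples. The second part rests on cancelling one common factor.
- A treatment of individuals who are absent with probability zero. If their privacy constraints are retained, as the limiting step in [8] suggests, we prove Theorem 6.2 with no exceptions. If their constraints are skipped, as the definition in [8] prescribes, that theorem is false as printed. We give a counterexample and the exact replacement.

Section 2 fixes notation, and Section 3 presents the mechanism and the two theorems. Section 4 compares our argument with earlier ones. Section 5 deals with individuals known to be present. The complete proof of the two theorems is in Appendices A and B.

## 2. NOTATION AND TERMINOLOGY

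As in [8], there are $N$ individuals, and each has at most one record, labeled by its owner. Tuples come from a measurable space $\mathcal T$ with measurable singletons. All sets and algorithms below are measurable. Writing $\bot$ for a missing record, we view a dataset as a vector $x\in(\mathcal T\cup\{\bot\})^N$. Table 1 collects our symbols.

| Symbol | Meaning |
|---|---|
| $x_{-i}$ | The dataset $x$ with coordinate $i$ omitted |
| $(u,y)$ | The dataset with $x_i=u$ and $x_{-i}=y$, for a given $i$ |
| $X=(X_1,\dots,X_N)$ | The true dataset, as a random variable |
| $\theta$ | An evolution scenario (an attacker's distribution for $X$) |
| $X_i=t$, $\;X_i=\bot$ | The secrets $\sigma_{(i,t)}$ and $\neg\sigma_i$ of [8] |
| $\mathbb D^*$ | The scenarios under which $X_1,\dots,X_N$ are independent |
| $a\approx_\epsilon b$ | $a\le e^\epsilon b$ and $b\le e^\epsilon a$ |

**Table 1: Notation**

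The set $\mathbb D^*$ is the family in Equation 7 of [8]: there $\pi_i=P(X_i\ne\bot)$, and $f_i$ is the distribution of $X_i$ given $X_i\neq\bot$.

**Definition 2.1** (Differential privacy [3]). *An algorithm $\mathfrak M$ is $\epsilon$-differentially private if, for all $i$, all $t\in\mathcal T$, all $y$, and all sets $E$ of outputs,*

$$P(\mathfrak M(t,y)\in E)\;\approx_\epsilon\;P(\mathfrak M(\bot,y)\in E).\tag{1}$$

We use the discriminative pairs of [8, Equation 6] throughout, so we leave them out of the notation.

**Definition 2.2** (Pufferfish privacy [8]). *Let $\mathbb D$ be a set of scenarios. An algorithm $\mathfrak M$ satisfies $\epsilon$-Pufferfish$(\mathbb D)$ if, for all $\theta\in\mathbb D$, all $i$, all sets $E$ of outputs, and almost every $t\in\mathcal T$,*

$$P(\mathfrak M(X)\in E\mid X_i=t,\theta)\;\approx_\epsilon\;P(\mathfrak M(X)\in E\mid X_i=\bot,\theta).\tag{2}$$

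"Almost every" refers to the distribution of $X_i$. For countable $\mathcal T$ it means every $t$ of positive probability, and otherwise it is the usual reading of conditioning on a continuous value. By Bayes' rule, the quotient of the two sides of (2) is the attacker's *odds ratio*, that is, posterior odds divided by prior odds. We omit $\theta$ when it is fixed.

If $P(X_i=\bot\mid\theta)=0$, the right side of (2) needs a convention. There are two options.

- **Skipping.** The constraints for individual $i$ are dropped. This is Definition 3.1 of [8].
- **Retaining.** The constraints are kept, and some distribution on datasets with $x_i=\bot$ serves as the conditional distribution. For $\theta\in\mathbb D^*$ we use the distribution of $(\bot,X_{-i})$. For other $\theta$ the choice is arbitrary. In particular it may be obtained as a limit, in the manner of the last step of [8, Lemma D.1].

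The conventions agree whenever each individual has some chance of being absent.

## 3. DIFFERENTIAL PRIVACY AND INDEPENDENT RECORDS

We begin with the positive half.

**Theorem 3.1** ([8, Theorem 6.1]). *For every $\epsilon>0$, and under either convention, $\epsilon$-differential privacy is equivalent to $\epsilon$-Pufferfish$(\mathbb D^*)$.*

Appendix A contains the proof.

For the negative half, set

$$p=\frac{e^\epsilon}{1+e^\epsilon},\qquad q=\frac1{1+e^\epsilon},\qquad\text{so that}\quad p+q=1,\quad p=e^\epsilon q.$$

*Randomized response* [12] reports a bit truthfully with probability $p$ and flips it with probability $q$.

**Definition 3.1** (Two-bit mechanism). *Let $i$ be an individual and let $A$ be a set of possible values of $x_{-i}$. The algorithm $\mathfrak M_{i,A}$ applies randomized response independently to the two bits*

$$\mathbf 1[x_i\neq\bot]\qquad\text{and}\qquad\mathbf 1[x_{-i}\in A],$$

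*and outputs both reports.*

Differential privacy charges only $\epsilon$ for the pair, because the bits depend on different people. An attacker who is interested in individual $i$ can use both. The first report already moves the odds by $e^\epsilon$, so any evidence in the second one breaks the bound.

**Theorem 3.2** ([8, Theorem 6.2]). *Let $\epsilon>0$, and let $\mathbb D_{other}$ contain a scenario $\theta\notin\mathbb D^*$. Suppose that $P(X_i=\bot\mid\theta)>0$ for all $i$, or that the retaining convention is used. Then some $\mathfrak M_{i,A}$ is $\epsilon$-differentially private and violates (2) under $\theta$. Hence $\epsilon$-differential privacy is not equivalent to $\epsilon$-Pufferfish$(\mathbb D_{other})$, and it does not confine the odds ratio to $[e^{-\epsilon},e^\epsilon]$.*

Appendix B contains the proof. Section 5 shows that the hypothesis on zero probabilities cannot simply be deleted, and settles all remaining scenarios.

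## 4. RELATED WORK

### 4.1 Relation to the Original Proof

Theorems 3.1 and 3.2 are due to Kifer and Machanavajjhala. Our numbering and comparisons refer to their conference paper [8], which has a journal version [9]. Our proof of Theorem 3.1 is their argument in vector notation, and we claim nothing new for it.

The idea of testing one individual's presence together with an event about the others is also theirs. In fact, as a function of the dataset, the probability of the first output of their mechanism is proportional to that of our output $(0,1)$. Our observation is that this test factors into two independent randomized responses. This removes two pieces of work.

- **Privacy.** The mechanism in [8] has two outputs, and the second takes whatever probability remains. Verifying it requires an analysis of which cases can be neighbors and an additional inequality in $e^\epsilon$. Our mechanism is private because only one of two factors can change.
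- **Leakage.** The proof in [8] builds three families of datasets and integrates over them. Here the factor $e^\epsilon$ cancels, and what remains compares two distributions on one bit.

We also bypass [8, Lemma D.1], which recovers the product formula through a recursion on datasets, a normalization, and a limit. The cancellation shows directly that $X_i$ is independent of $X_{-i}$.

### 4.2 Relation to Other Work

Randomized response is due to Warner [12]. That releases on disjoint parts of the data share one budget is McSherry's parallel composition principle [10], and we check the case we need directly. Bayesian guarantees for differential privacy are developed by Kasiviswanathan and Smith [6]. The averaging argument for independent records also appears in Ghosh and Kleinberg [4]. Tschantz, Sen and Datta [11] give a version of the equivalence and discuss conditioning on events of probability zero.

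Several papers quantify leakage under correlation. Ghosh and Kleinberg [4] use the FKG inequality to find the exact worst case for positively affiliated binary records, and their extremal likelihoods also have product form. Cao et al. [2], for Markov chains, and Jayawardana et al. [5], for local mechanisms, split leakage into a direct term and a term caused by correlation. Our cancellation is an instance of that kind of splitting. Bai et al. [1] convert differential privacy into Pufferfish guarantees with a different parameter. We know of no proof of Theorem 3.2 for arbitrary scenarios other than that of Kifer and Machanavajjhala.

## 5. INDIVIDUALS KNOWN TO BE PRESENT

This section uses the skipping convention. It is not needed for Theorems 3.1 and 3.2.

**Example 5.1.** *Take $N=2$ and $\mathcal T=\{0,1\}$, and let $\theta$ be uniform on the datasets $(0,0)$ and $(1,1)$. Then $\theta\notin\mathbb D^*$. Nobody can be absent, so $\theta$ contributes no constraints. By Theorem 3.1, $\epsilon$-Pufferfish$(\mathbb D^*\cup\{\theta\})$ is equivalent to $\epsilon$-differential privacy. This contradicts the literal statement of [8, Theorem 6.2].*

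The gap lies in the limiting step of [8, Lemma D.1], since the constraints disappear at the limit. Our proof works one individual at a time, so it also yields the exact statement.

**Theorem 5.1.** *Let $\epsilon>0$ and let $\mathbb D$ be any set of scenarios. Then $\epsilon$-differential privacy implies $\epsilon$-Pufferfish$(\mathbb D)$ if and only if, under every $\theta\in\mathbb D$, $X_i$ is independent of $X_{-i}$ for each $i$ with $P(X_i=\bot\mid\theta)>0$.*

The exempt correlations still do harm, but to secrets that (2) does not compare. Changing a tuple takes one deletion and one insertion, so the natural bound for tuple values is $e^{2\epsilon}$. This bound also holds exactly under independence.

**Theorem 5.2.** *Let $\epsilon>0$, and fix $\theta$ and $i$ with $P(X_i=\bot)=0$. Then $X_i$ is independent of $X_{-i}$ if and only if every $\epsilon$-differentially private $\mathfrak M$ satisfies*

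$$P(\mathfrak M(X)\in E\mid X_i\in B)\;\approx_{2\epsilon}\;P(\mathfrak M(X)\in E\mid X_i\in\mathcal T\setminus B)\tag{3}$$

*for all $E$ and all $B\subseteq\mathcal T$ with $0<P(X_i\in B)<1$.*

Appendix C proves both theorems. Together they show that, under every $\theta\notin\mathbb D^*$, some individual loses a guarantee that independence would have provided.

## 6. CONCLUSIONS

We reduced the necessity of independence in the Pufferfish account of differential privacy to a calculation with two noisy bits. The first bit exhausts the bound on the odds ratio, which forces the second to be uninformative. The same calculation identifies the scenarios that the original statement must exclude.

## APPENDIX

## A. PROOF OF THEOREM 3.1

**Theorem A.1** (Theorem 3.1, restated). *An algorithm is $\epsilon$-differentially private if and only if it satisfies $\epsilon$-Pufferfish$(\mathbb D^*)$.*

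*Proof.* **Case 1: (1) implies (2).** Suppose $X_i$ is independent of $X_{-i}$, as it is under every $\theta\in\mathbb D^*$. Then $X_{-i}$ has the same distribution given $X_i=t$ as given $X_i=\bot$. Averaging (1) over $y$ with this distribution gives (2).

**Case 2: (2) implies (1).** Given $i$, $t$ and $y$, let $\theta$ be uniform on the two datasets $(t,y)$ and $(\bot,y)$. Only coordinate $i$ is random, so $\theta\in\mathbb D^*$. For this $\theta$, (2) is (1). □

## B. PROOF OF THEOREM 3.2

**Theorem B.1** (Theorem 3.2, in contrapositive form). *Every $\mathfrak M_{i,A}$ is $\epsilon$-differentially private. If the constraints (2) under $\theta$ are imposed for every individual, and every $\mathfrak M_{i,A}$ satisfies them, then $\theta\in\mathbb D^*$.*

*Proof.* **Step 1: $\mathfrak M_{i,A}$ is private.** The probability of each output is a product of two factors from $\{p,q\}$, one for each bit. Adding or deleting a record changes at most one bit, and hence at most one factor. Since $p=e^\epsilon q$, (1) follows.

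**Step 2: $X_i$ is independent of $X_{-i}$.** Fix $i$ and $A$, and let $Z$ be the second report. Given $X_i$, the first report depends only on its own coin. Thus, for $z\in\{0,1\}$ and almost every $t\in\mathcal T$,

$$
\begin{aligned}
P(\mathfrak M_{i,A}(X)=(1,z)\mid X_i=t)&=p\,P(Z=z\mid X_i=t),\\
P(\mathfrak M_{i,A}(X)=(1,z)\mid X_i=\bot)&=q\,P(Z=z\mid X_i=\bot).
\end{aligned}
$$

Substitute these into (2) and cancel $p=e^\epsilon q$ to get

$$P(Z=z\mid X_i=t)\;\le\;P(Z=z\mid X_i=\bot)\qquad(z=0,1).$$

Each side sums to $1$ over $z$, so equality holds. Now

$$P(Z=1\mid X_i)=q+(p-q)\,P(X_{-i}\in A\mid X_i)$$

and $p\ne q$, so $P(X_{-i}\in A\mid X_i)$ is almost surely constant. As $A$ is arbitrary, $X_i$ is independent of $X_{-i}$.

**Step 3: $\theta\in\mathbb D^*$.** Apply Step 2 for $i=1,2,\dots$ in turn. For any sets $B_1,\dots,B_N\subseteq\mathcal T\cup\{\bot\}$,

$$
\begin{aligned}
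P(X_1\in B_1,\dots,X_N\in B_N)&=P(X_1\in B_1)\,P(X_2\in B_2,\dots,X_N\in B_N)\\
&=\dots=\prod_{i=1}^N P(X_i\in B_i).\qquad\square
\end{aligned}
$$

## C. PROOFS OF THEOREMS 5.1 AND 5.2

*Proof of Theorem 5.1.* Constraints are imposed only for those $\theta$ and $i$ with $P(X_i=\bot\mid\theta)>0$. Fix such a pair. If $X_i$ is independent of $X_{-i}$, Case 1 of Appendix A shows that every $\epsilon$-differentially private algorithm satisfies its constraints. Conversely, if every such algorithm satisfies them, Steps 1 and 2 of Appendix B give independence, since they use the constraints for individual $i$ alone. □

*Proof of Theorem 5.2.* **Case 1: independence implies (3).** Applying (1) twice, through $(\bot,y)$, gives

$$P(\mathfrak M(t,y)\in E)\approx_{2\epsilon}P(\mathfrak M(t',y)\in E).$$

Average this with $t$ distributed as $X_i$ given $X_i\in B$, with $t'$ distributed as $X_i$ given $X_i\in\mathcal T\setminus B$, and with $y$ distributed as $X_{-i}$, all three independent. The result is (3).

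**Case 2: (3) implies independence.** Fix $A$ and $B$ with $0<P(X_i\in B)<1$. Apply randomized response independently to the three bits

$$\mathbf 1[x_i\in B],\qquad\mathbf 1[x_i\in\mathcal T\setminus B],\qquad\mathbf 1[x_{-i}\in A],$$

and let $Z$ be the last report. Adding or deleting a record changes at most one bit, so this algorithm is $\epsilon$-differentially private. For the output $(1,0,z)$, (3) gives

$$p^2\,P(Z=z\mid X_i\in B)\;\le\;e^{2\epsilon}q^2\,P(Z=z\mid X_i\in\mathcal T\setminus B).$$

Cancel $p^2=e^{2\epsilon}q^2$. As in Step 2 of Appendix B, equality holds for both values of $z$, and therefore

$$P(X_{-i}\in A\mid X_i\in B)=P(X_{-i}\in A\mid X_i\in\mathcal T\setminus B).$$

Since $X_i\in\mathcal T$ almost surely, the events $X_i\in B$ and $X_{-i}\in A$ are independent. They are also independent when $P(X_i\in B)$ is $0$ or $1$. Hence $X_i$ is independent of $X_{-i}$. □
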